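# A Short Proof of Posterior Contraction for Sparse Additive Regression with Dirichlet–Laplace Priors, with a Correction for Large Spline Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Reich, Hoppin and Ghosal (2020, Theorem 4.1) state an exponential posterior bound on the prediction error, at a rate $\epsilon_n$, in additive regression with $p$ covariates, $m$ spline terms per covariate, and a multivariate Dirichlet–Laplace prior. We give a short proof that applies one Gaussian concentration inequality to two complementary projections. It needs no entropy bound, construction of tests, or lower bound on design eigenvalues. We take $\epsilon_n$ to be bounded and limit the growth of the true coefficients; the original statement has no such limit and fails without one. For the original prior, the proof gives the stated conclusion when $m=O(\log p)$. No proof can cover all $m$: when $m/\log p\to\infty$, the conclusion is false for designs with sufficiently many well-conditioned inactive blocks. Multiplying the Dirichlet parameter by $e^{-m}$ removes the restriction on $m$.

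**Keywords:** Additive model; Gaussian concentration; Group shrinkage; Posterior contraction; Unknown variance.

## 1 Introduction

A sparse additive model explains a response through a few smooth functions of single covariates. After a spline expansion, each of the $p$ covariates contributes a block of $m$ coefficients, and most blocks are zero. Wei et al. (2020) shrink these blocks with a multivariate version of the Dirichlet–Laplace (DL) prior of Bhattacharya et al. (2015). Their main result, Theorem 4.1, asserts that the posterior of the regression function concentrates around the truth with exponentially small exceptional probabilities.

Such results are usually proved by the testing method of Ghosal, Ghosh and van der Vaart (2000). Song and Liang (2017), whose assumptions Wei et al. adapt, develop it for continuous shrinkage priors under sparse eigenvalue conditions. Bai et al. (2022) use it for grouped and additive regression. An unknown error variance complicates the tests, and Jeong (2025) constructs one for this purpose. Other approaches apply to different posteriors. Castillo et al. (2015) argue directly for point-mass mixtures with known variance, and Bhattacharya et al. (2019) temper the likelihood.

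We borrow three standard ideas. The Jensen lower bound on the marginal likelihood is as in Ghosal et al. (2000). Transferring rare events from the Bayesian joint law to the true law is the principle behind the remote contiguity of Kleijn (2021). A union bound over projections of the noise needs no rank condition; Li et al. (2026) give a recent use for spike-and-slab regression.

This paper makes two contributions. The first is a short way to finish the argument. We compute the length of a projection of the centered data twice, once under the true law and once under the Bayesian law, and equate the answers. For one projection, the resulting inequality locates the error variance. For the complementary projection, it bounds the prediction error. The only result quoted in this proof is Gaussian concentration for Lipschitz functions.

The second is a correction. With a bounded rate and a growth bound on the coefficients, we obtain the original conclusion for $m=O(\log p)$. We do not obtain it for larger $m$, because it is false there in general. The DL prior charges only about $\log p$ for activating a block of $m$ coefficients, so many blocks can be weakly activated at little cost. Letting the charge grow with the block size repairs the theorem. That remedy is familiar for point-mass priors (Gao et al., 2020; Ning et al., 2020). Limits on the decay of posterior tails in other settings are studied by Hoffmann et al. (2015).

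We have not seen the supplement containing the original proof. Our comparison of methods is with the arguments cited above.

## 2 Model Description and Prior Specification

Let $f^*=\sum_{j=1}^p f_j^*(X_j)\in\mathbb R^n$ be the true regression function at the fixed design points. Let $B_j$ be the $n\times m$ basis matrix of covariate $j$, and put $B=[B_1,\ldots,B_p]$. Under the true law $\mathrm P^*$,

$$
Y=f^*+\sigma^*\varepsilon,\qquad f^*=B\beta^*+\sigma^*\delta,\qquad \varepsilon\sim N_n(0,I).
$$

Here $\sigma^*>0$ is fixed, $\delta$ is the approximation bias, and $\beta_j^*=0$ outside a set $\xi^*$ of size $s\ge1$. Our proofs allow arbitrary matrices $B_j$.

The fitted model is $Y\sim N_n(B\beta,\sigma^2I)$. Under the prior $\Pi$, we have $\beta_j=\sigma\theta_j$, where

$$
\theta_j\mid\lambda_j\sim N_m(0,\lambda_jI),\qquad
\lambda_j\mid\psi_j\sim\mathrm{Exp}(\text{mean }\psi_j),\qquad
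\psi_j\sim\mathrm{Gamma}(\alpha,\text{scale }2),
$$

independently over $j$ and independently of $\sigma$. This is the prior (20)–(21) of Wei et al. (2020). Reading 2 as a rate changes only constants. For $\sigma$ we allow any fixed proper prior whose density is bounded away from zero near $\sigma^*$, such as the inverse gamma prior on $\sigma^2$ that they use.

## 3 Asymptotic Properties

**Notation.** The quantities $m,p,s,\alpha$ and $E$ may depend on $n$. We write $a\prec b$ for $a/b\to0$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Norms are Euclidean for vectors and spectral for matrices. Throughout,

$$t=n\epsilon_n^2 .$$

Theorem 4.1 of Wei et al. (2020) takes $\alpha\asymp p^{-(1+\nu)}$ with $\nu>0$. It asserts that, for some positive constants $c_0,c_1,c_2$ and large $n$,

$$
\mathrm P^*\Big(\Pi\big(\|B\beta-f^*\|\ge c_0\sqrt n\,\epsilon_n\mid Y\big)\ge e^{-c_1n\epsilon_n^2}\Big)\le e^{-c_2n\epsilon_n^2}. \tag{1}
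$$

Their principal design assumption, $A_3$, is the following. For some $\bar p\succ t/(m\log p)$, the Gram matrix of any $qm$ columns of $B$, with $q\le\bar p$, has its eigenvalues in $[d_0'n/m,\ d_0n/m]$, where $d_0,d_0'>0$ are constants.

**Assumptions.** We use four conditions.

- $C_1$: $p\to\infty$, $mp\ge n$, and $\max_j\|B_j\|\le p^a$ for a constant $a>0$.
- $C_2$: $sm\log p+\|\delta\|^2\prec t$.
- $C_3$: $\max_j\|\beta_j^*/\sigma^*\|\le\sqrt m\,E$, where $E\ge1$ and $s\{m\log E+(mE^2)^{1/3}\}\prec t$.
- $C_4$: $\alpha\lesssim p^{-(1+\nu)}$ for a constant $\nu>0$, and $\log(1/\alpha)\lesssim m\log p$.

Conditions $C_1$, $C_2$ and $C_4$ follow from the original hypotheses. Those include $mp\ge n$, $sm\log p\prec t$, and $\|\delta\|\lesssim\sqrt n\,m^{-\kappa}\prec\sqrt t$, where $\kappa$ is the smoothness. Assumption $A_3$ then gives $p\ge\bar p\to\infty$ and $\|B_j\|^2\le d_0n/m\le d_0p$.

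The growth restriction in $C_3$ is additional, since the original statement asks only that $E$ be nondecreasing. It follows from $C_2$ when $E$ is bounded, and more generally when $E\le\min(m,p)$. Section S3 shows that (1) fails if $E$ is unrestricted.

We do not use the original full-rank condition, the minimum signal condition, or the lower eigenvalue bound in $A_3$. The last omission matters. Uncentered B-splines sum to one, so $[B_1,B_2]$ is rank deficient and $A_3$ cannot hold unless the basis is modified. These splines do satisfy $\|B_j\|^2\le n$, so for them $C_1$ reduces to $mp\ge n$ when $m\lesssim\log p$.

Define

$$
\gamma=\log\frac1{p\alpha},\qquad \Delta=1+\frac m\gamma .
$$

Thus $\Delta$ compares the dimension of a block with the prior cost of activating it.

**Theorem 3.1.** *Let $C_1$–$C_4$ hold. There are constants $c,c_0>0$, depending only on $\nu$, such that if $\Delta\epsilon_n^2\le c$, then for all large $n$,*

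$$
\mathrm P^*\Big(\Pi\big(\|B\beta-f^*\|\ge c_0\sigma^*\Delta^{1/4}\sqrt n\,\epsilon_n\mid Y\big)\ge e^{-t/3}\Big)\le e^{-t/3}.
$$

**Corollary 3.2.** *Let $C_1$–$C_3$ hold, let $\epsilon_n$ be bounded, and fix $\nu>0$. Then (1) holds in each of the following cases:*

*(a) $\alpha\asymp p^{-(1+\nu)}$ and $m\lesssim\log p$;*

*(b) $\alpha\asymp p^{-(1+\nu)}e^{-m}$, with no further restriction on $m$.*

Case (a) has the original prior, radius and exponential order. The next theorem shows why it restricts $m$.

**Theorem 3.3.** *Let $C_1$–$C_3$ hold with $\alpha\asymp p^{-(1+\nu)}$. For a set of indices $T$ disjoint from $\xi^*$, put*

$$
G=\sum_{j\in T}B_jB_j^{\mathsf T},\qquad R=\frac{(\operatorname{tr}G)^2}{\operatorname{tr}(G^2)} .
$$

*Suppose that $|T|\log p\prec t$ and $\operatorname{tr}G\gtrsim n$, and that $r=r_n>0$ satisfies $t^2\le r^4\prec tR$. Then, for all constants $c_0,c_1>0$,*

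$$
\mathrm P^*\Big(\Pi\big(\|B\beta-f^*\|\ge c_0\sigma^*r\mid Y\big)\ge e^{-c_1t}\Big)\to1 .
$$

**Corollary 3.4.** *Let $C_1$–$C_3$ and $A_3$ hold, with $\alpha\asymp p^{-(1+\nu)}$ and $m\succ\log p$. Put $p'=\min(\bar p,p-s)$.*

*(a) If $p'\succ t/m$, then (1) fails for all positive $c_0,c_1,c_2$.*

*(b) If $p'\gtrsim t/\log p$, it still fails when the radius $\sqrt n\,\epsilon_n$ is replaced by any $r\prec\Delta^{1/4}\sqrt n\,\epsilon_n$.*

By part (b), the order of the factor $\Delta^{1/4}$ in Theorem 3.1 cannot be reduced. All proofs appear in the Supplementary Material below.

## 4 Examples

The failure occurs at the usual basis size. Fix $\kappa\ge1$ and take

$$
p=n,\qquad m=\lceil n^{1/(2\kappa+1)}\rceil,\qquad s=1,\qquad t=m\log^2n,\qquad k=\lceil\log^3n\rceil ,
$$

with $\alpha\asymp p^{-(1+\nu)}$. Then $sm\log p\prec t$ and $m^{-\kappa}\prec\epsilon_n\prec1$.

**A design satisfying the original matrix conditions.** Let $B$ have independent $N(0,1/m)$ entries, and take $\beta_1^*=\sigma^*(1,\ldots,1)^{\mathsf T}$ and $\delta=0$. For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix lie within $\sqrt{N_2}+y$ of $\sqrt{N_1}$ with probability at least $1-2e^{-y^2/2}$ (Vershynin, 2012, Corollary 5.35).

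Apply this with $y=\sqrt n/4$ to $\sqrt mB^{\mathsf T}$ and to the $e^{o(n)}$ submatrices of $\sqrt mB$ with $km$ columns. With probability tending to one, $A_3$ holds with $\bar p=k$, and all eigenvalues of $BB^{\mathsf T}$ exceed $n/m$, which gives the original full-rank condition. Fix a sequence of such matrices. Since $k\succ t/m$, Corollary 3.4(a) shows that (1) fails.

**A B-spline design.** Use B-splines of fixed degree $d\ge1$ with equally spaced knots, and draw all covariate values independently and uniformly from $(0,1)$. Let $f_1^*(x)=x-1/2$. This function is a spline with bounded coefficients, so $\delta=0$ and $C_1$–$C_3$ hold. Let $T$ consist of $k$ inactive indices.

At each point the basis values are nonnegative and sum to one, and at most $d+1$ are nonzero. Hence the diagonal entries of $G$ lie in $[k/(d+1),k]$. An off-diagonal entry is a sum of $k$ independent variables in $[0,1]$, each with mean $O(1/m)$, so its second moment is $O(k/m)$. Therefore

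$$
\operatorname{tr}G\ge \frac{nk}{d+1},\qquad \mathbb E\operatorname{tr}(G^2)\lesssim nk^2+\frac{n^2k}m\lesssim\frac{n^2k}m .
$$

By Markov's inequality, $R\ge m\log^{5/2}n\succ t$ with probability tending to one. For such designs, Theorem 3.3 with $r^2=t$ shows that (1) fails.

## 5 Summary

For bounded $\epsilon_n$ and under $C_1$–$C_3$, comparing two projections proves the prediction bound of Wei et al. (2020) when $m=O(\log p)$. For larger $m$ the bound is false in general, and a smaller Dirichlet parameter restores it.

The counterexamples concern the exponential bound (1). They do not decide whether, for the original prior and $m\succ\log p$, the posterior mass outside a ball of radius $c_0\sqrt n\,\epsilon_n$ tends to zero more slowly. We do not treat the separate variable selection result, their Theorem 4.2.

## Supplementary Material

Dividing $Y,f^*,\beta^*,\beta$ and $\sigma$ by $\sigma^*$ preserves the assumptions, so we take $\sigma^*=1$. Condition $C_2$ gives $t\succ m$. All statements in Sections S1 and S2 are for large $n$.

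Write $h=B\beta-f^*$. Let $g_{\beta,\sigma}$, $g^*$ and $\bar g=\int g_{\beta,\sigma}\,d\Pi$ be the model, true and marginal densities of $Y$. Put $\rho=p^{-a-1}$. By $C_1$,

$$
\max_j\|x_j\|\le\sqrt m\,\rho\quad\Longrightarrow\quad\Big\|\sum_jB_jx_j\Big\|\le\sqrt m . \tag{S1}
$$

### S1 Proofs of Theorem 3.1 and Corollary 3.2

**Lemma S1.** *Under $C_1$ and $C_4$, the following hold.*

*(a) The probability $q=\Pi(\|\theta_j\|>\sqrt m\rho)$ satisfies $pq\le e^{-\gamma/2}$.*

*(b) Uniformly in $\ell>0$, $\ \Pi(\ell\le\lambda_j\le2\ell)\gtrsim\alpha\min(1,\ell)e^{-2\sqrt\ell}$.*

*(c) Uniformly in $E\ge1$ and $\|x\|\le\sqrt mE$,*

$$-\log\Pi(\|\theta_j-x\|\le\sqrt m\rho)\lesssim m\log(pE)+(mE^2)^{1/3}.$$

*Proof.* (a) We have $\mathbb E(\|\theta_j\|^2\mid\psi_j)=m\psi_j$. Markov's inequality and the gamma Laplace transform give

$$
q\le\mathbb E\min(1,\psi_j/\rho^2)\le2\,\mathbb E\big(1-e^{-\psi_j/\rho^2}\big)=2\{1-(1+2\rho^{-2})^{-\alpha}\}\lesssim\alpha\log p .
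$$

Since $(p\alpha)^{1/2}\log p\to0$, it follows that $pq\le(p\alpha)^{1/2}=e^{-\gamma/2}$.

(b) Let $y=\min(\ell,\sqrt\ell)$. For $\alpha\le1$ we have $2^\alpha\Gamma(\alpha)\le2/\alpha$, so

$$\Pi(y\le\psi_j\le2y)\ge\tfrac14\alpha y^\alpha e^{-y}\ge\tfrac14\alpha\min(1,\ell)e^{-\sqrt\ell}.$$

For such $\psi_j$, the ratio $v=\ell/\psi_j$ lies in $[1/2,\,1+\sqrt\ell]$. The conditional probability that $\lambda_j\in[\ell,2\ell]$ is then $e^{-v}(1-e^{-v})\gtrsim e^{-\sqrt\ell}$.

(c) Take $\ell=\min\{E^2,(mE^2)^{2/3}\}\ge1$. The ball contains the cube $x+[-\rho,\rho]^m$, whose points have norm at most $2\sqrt mE$. Given $\lambda_j\in[\ell,2\ell]$, the cube has probability at least $(2\rho)^m(4\pi\ell)^{-m/2}e^{-2mE^2/\ell}$. Multiply by the bound in (b), and use

$$
\log\frac1\alpha\lesssim m\log p,\qquad \sqrt\ell\le(mE^2)^{1/3},\qquad \log\ell\le2\log E,\qquad \frac{mE^2}\ell\le m+(mE^2)^{1/3}.\qquad\square
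$$

**Lemma S2.** *Under $C_1$–$C_4$, $\ \mathrm P^*\{\bar g(Y)<e^{-t}g^*(Y)\}\le e^{-t}$.*

*Proof.* Let

$$
\mathcal N=\{1\le\sigma\le1+1/n,\ \ \|\theta_j-\beta_j^*/\sigma\|\le\sqrt m\rho\ \text{ for all }j\}.
$$

The interval for $\sigma$ has prior mass $\gtrsim1/n$, and $\log n\le\log(mp)\le m\log p\prec t$. Given $\sigma$, the inactive blocks meet their constraints with probability at least $1-pq\ge1/2$. Applying Lemma S1(c) to the $s$ active blocks, and using $C_2$ and $C_3$, gives $\Pi(\mathcal N)\ge e^{-o(t)}$.

On $\mathcal N$, (S1) gives $\|h\|\le w:=2\sqrt m+\|\delta\|\prec\sqrt t$, and

$$
\log\frac{g_{\beta,\sigma}(Y)}{g^*(Y)}=-n\log\sigma+\frac{\|\varepsilon\|^2}2-\frac{\|\varepsilon-h\|^2}{2\sigma^2}\ge-1+\varepsilon^{\mathsf T}h-\frac{w^2}2 .
$$

Let $\bar h$ be the prior mean of $h$ given $\mathcal N$, a fixed vector of norm at most $w$. Jensen's inequality yields

$$\bar g(Y)/g^*(Y)\ge\Pi(\mathcal N)\exp(-1+\varepsilon^{\mathsf T}\bar h-w^2/2).$$

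With probability at least $1-e^{-t}$ we have $\varepsilon^{\mathsf T}\bar h\ge-w\sqrt{2t}$, and then the right side is at least $e^{-o(t)}\ge e^{-t}$. $\square$

We quote one result. If $Z\sim N_n(0,I)$ and $F$ is 1-Lipschitz, then $\Pr\{|F(Z)-\mathbb EF(Z)|>y\}\le2e^{-y^2/2}$ for $y>0$ (Boucheron et al., 2013, Theorem 5.6).

Apply it to $F(Z)=\|H(Z+b)\|$, for a fixed orthogonal projection $H$ and a fixed vector $b$. Integrating the tail bound gives $\operatorname{Var}F\le4$. Hence $\mathbb EF$ is within 2 of $(\mathbb EF^2)^{1/2}=(\operatorname{rank}H+\|Hb\|^2)^{1/2}$, and for $x>0$,

$$
\Pr\Big\{\Big|\,\|H(Z+b)\|-\sqrt{\operatorname{rank}H+\|Hb\|^2}\,\Big|>2+\sqrt{2x}\Big\}\le2e^{-x}. \tag{S2}
$$

**Proof of Theorem 3.1.** Put

$$
k=\lfloor4t/\gamma\rfloor,\qquad x=(2+16/\nu)t,\qquad u=2+\sqrt{2x},\qquad S=\{j:\|\theta_j\|>\sqrt m\rho\}.
$$

For a set of indices $J$, let $H_J$ be the orthogonal projection onto the span of $f^*$ and the columns of $B_j$, $j\in J$.

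*Step 1: the true law.* Let $\Omega$ be the event that $\bar g(Y)\ge e^{-t}g^*(Y)$ and

$$
\Big|\,\|H(Y-f^*)\|-\sqrt{\operatorname{rank}H}\,\Big|\le u\qquad\text{for all }|J|\le k,\ \ H\in\{H_J,I-H_J\}. \tag{S3}
$$

Since $\gamma\ge(\nu/2)\log p$, there are at most $p^{2k}\le e^{16t/\nu}$ such sets $J$. Lemma S2 and (S2) with $b=0$ give $\mathrm P^*(\Omega^c)\le e^{-t}+4e^{-2t}\le5e^{-t}$.

*Step 2: the Bayesian law.* Let $Q$ be the joint law under which the parameters are drawn from $\Pi$ and $Y=B\beta+\sigma Z$, with $Z\sim N_n(0,I)$ independent of them. Let $\mathcal A$ be the event that $|S|\le k$ and

$$
\Big|\,\|H(Y-f^*)\|-\sqrt{\sigma^2\operatorname{rank}H+\|Hh\|^2}\,\Big|\le\sigma u\qquad\text{for }H\in\{H_S,I-H_S\}. \tag{S4}
$$

Lemma S1(a) gives $Q(|S|>k)\le(pq)^{k+1}\le e^{-2t}$. Given the parameters, $H_S$ is fixed and $Y-f^*=\sigma(Z+h/\sigma)$, so (S2) applies. Thus $Q(\mathcal A^c)\le5e^{-2t}$.

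Under $Q$, the data have density $\bar g$ and the conditional law of the parameters is the posterior. Since $g^*\le e^t\bar g$ on $\Omega$,

$$
\mathbb E^*\big[1_\Omega\,\Pi(\mathcal A^c\mid Y)\big]\le e^t\int\Pi(\mathcal A^c\mid y)\,\bar g(y)\,dy=e^tQ(\mathcal A^c)\le5e^{-t}. \tag{S5}
$$

*Step 3: comparison.* On $\Omega\cap\mathcal A$, (S3) and (S4) estimate the same lengths. Therefore

$$
\Big|\sqrt{\sigma^2\operatorname{rank}H+\|Hh\|^2}-\sqrt{\operatorname{rank}H}\,\Big|\le(1+\sigma)u\qquad\text{for }H\in\{H_S,I-H_S\}. \tag{S6}
$$

Let $D=\operatorname{rank}H_S$, so that $D\le km+1\le4\Delta t$. We have $t\le\Delta t\le cn$. A sufficiently small $c=c(\nu)$ therefore ensures $D\le n/2$ and $5u\le\sqrt{n-D}$.

First take $H=I-H_S$. This projection annihilates $f^*$ and the blocks in $S$, so (S1) gives $\|(I-H_S)h\|\le\sigma\sqrt m\le\sigma u$. By (S6),

$$|\sigma-1|\sqrt{n-D}\le(1+2\sigma)u .$$

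Hence $5(\sigma-1)\le1+2\sigma$, that is, $\sigma\le2$. As $D\le n-D$, we also get $|\sigma-1|\sqrt D\le5u$.

Now take $H=H_S$. By (S6),

$$\sqrt{\sigma^2D+\|H_Sh\|^2}\le\sqrt D+3u\le\sigma\sqrt D+8u .$$

Squaring cancels $\sigma^2D$. Adding the two components of $h$ gives

$$
\|h\|^2\le32u\sqrt D+68u^2<c_0^2\sqrt\Delta\;t
$$

for a constant $c_0=c_0(\nu)$.

By Step 1 and (S5), $\mathbb E^*\,\Pi(\|h\|\ge c_0\Delta^{1/4}\sqrt t\mid Y)\le10e^{-t}$. Markov's inequality bounds the probability in the theorem by $10e^{-2t/3}\le e^{-t/3}$. $\square$

**Proof of Corollary 3.2.** In both cases $C_4$ holds and $\Delta$ is bounded. Conditions $C_2$ and $C_3$ are unchanged when $\epsilon_n$ is multiplied by a positive constant. Apply Theorem 3.1 to a sufficiently small constant multiple of $\epsilon_n$. $\square$

### S2 Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** Put $\ell=2c_0^2r^2/\operatorname{tr}G$. The hypotheses give $m\le r^2\prec R\le n$ and $n\lesssim\operatorname{tr}G\le mp^{2a+1}$. Hence $p^{-2a-1}\lesssim\ell\le1$.

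Define $\mathcal N'$ like $\mathcal N$, but for $j\in T$ replace the constraint on $\theta_j$ by $\lambda_j\in[\ell,2\ell]$. By Lemma S1(b),

$$\Pi(\mathcal N')\ge\Pi(\mathcal N)\,e^{-O(|T|\log p)}\ge e^{-o(t)}.$$

The event $\mathcal N'$ depends only on $\eta=(\sigma,(\theta_j)_{j\notin T},(\lambda_j)_{j\in T})$. Given $\eta\in\mathcal N'$, the model law of $Y$ is $N_n(f^*+b,\Sigma)$, where $\|b\|\le2\sqrt m+\|\delta\|\prec\sqrt t$ and

$$\Sigma=\sigma^2(I+K),\qquad K=\sum_{j\in T}\lambda_jB_jB_j^{\mathsf T}.$$

Both $K-\ell G$ and $2\ell G-K$ are positive semidefinite. Thus, uniformly on $\mathcal N'$,

$$
\operatorname{tr}K\ge2c_0^2r^2,\qquad \operatorname{tr}(K^2)\le16c_0^4r^4/R=o(t). \tag{S7}
$$

*The posterior mass of $\mathcal N'$.* The eigenvalues $v_i$ of $\Sigma$ are at least one, so $\log v_i+1/v_i-1\le(v_i-1)^2/2$. In Frobenius norm, $\|\Sigma-I\|_F\le3/\sqrt n+4\|K\|_F$. The Kullback–Leibler divergence therefore satisfies

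$$
\mathrm{KL}\big(g^*,N_n(f^*+b,\Sigma)\big)\le\tfrac12\|b\|^2+\tfrac14\|\Sigma-I\|_F^2=o(t).
$$

Let $g'$ be the marginal density of $Y$ under the prior conditioned on $\mathcal N'$. By convexity, $\mathrm{KL}(g^*,g')=o(t)$. Since $\Pi(\mathcal N'\mid Y)=\Pi(\mathcal N')g'(Y)/\bar g(Y)$ and $\mathrm{KL}(g^*,\bar g)\ge0$,

$$
0\le\mathbb E^*[-\log\Pi(\mathcal N'\mid Y)]\le-\log\Pi(\mathcal N')+\mathrm{KL}(g^*,g')=o(t).
$$

By Markov's inequality, $\Pi(\mathcal N'\mid Y)\ge e^{-c_1t/2}$ with probability tending to one.

*The error on $\mathcal N'$.* Given $\eta$ and $Y$, the vector $h$ is Gaussian with covariance $V=\sigma^2K(I+K)^{-1}$. Whatever its mean, $\mathbb E(e^{-\|h\|^2/2}\mid\eta,Y)\le\det(I+V)^{-1/2}$. If $\mu_i$ are the eigenvalues of $K$, then $\sigma\ge1$ gives

$$
\log\det(I+V)\ge\sum_i\log\frac{1+2\mu_i}{1+\mu_i}\ge\operatorname{tr}K-2\operatorname{tr}(K^2).
$$

Markov's inequality, (S7) and $r^2\ge t$ now give

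$$
\Pi(\|h\|<c_0r\mid\eta,Y)\le\exp\{\tfrac12c_0^2r^2-\tfrac12\operatorname{tr}K+\operatorname{tr}(K^2)\}\le\tfrac12 .
$$

Therefore $\Pi(\|h\|\ge c_0r\mid Y)\ge\frac12\Pi(\mathcal N'\mid Y)\ge e^{-c_1t}$ with probability tending to one. $\square$

**Proof of Corollary 3.4.** In (a), take $r^2=t$. In (b), $\Delta\asymp m/\log p\to\infty$, so we may increase $r$ until $r^2\ge t$. In either case there are integers $k\le p'$ with

$$r^4/(tm)\prec k\prec t/\log p .$$

Let $T$ consist of $k$ inactive indices. By $A_3$, the matrix $G$ has $km$ nonzero eigenvalues, all in $[d_0'n/m,\ d_0n/m]$. Hence $\operatorname{tr}G\ge d_0'kn$ and $R\ge(d_0'/d_0)^2km$, and Theorem 3.3 applies. $\square$

### S3 Necessity of a bound on $E$

Let $\sigma^2$ have an inverse gamma prior with shape $a_0$. Fix $n$, $B$, $\alpha$, the noise $\varepsilon$ and a radius $r$. Take $\delta=0$ and $\beta^*=L\beta^0$, where $f^0=B\beta^0\ne0$, and let $L\to\infty$.

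Integrating only over $L\le\sigma\le2L$ and $\|B\theta\|\le1$ gives $\bar g(Y)\gtrsim L^{-n-2a_0}$. Also, $g_{\beta,\sigma}\le\sigma^{-n}$, and the prior density of $\sigma$ is at most a multiple of $\sigma^{-2a_0-1}$. Substituting $v=L/\sigma$ yields

$$
\Pi(\|h\|\le r\mid Y)\lesssim\int_0^\infty v^{n+2a_0-1}\,\Pi\big(\|B\theta-vf^0\|\le rv/L\big)\,dv .
$$

The integrand tends to zero because $B\theta$ has no atoms. For large $L$ it is dominated by $v^{n+2a_0-1}\Pi(\|B\theta\|\ge v\|f^0\|/2)$, which is integrable because $B\theta$ has moments of all orders. Hence $\Pi(\|h\|\le r\mid Y)\to0$ for every $\varepsilon$.

For each $n$, take $r=n\epsilon_n$ and choose $L=L_n$ so large that this posterior probability is below $1/2$ with $\mathrm P^*$-probability at least $1/2$. Then (1) fails for all positive constants, although the coefficients are bounded by a nondecreasing sequence $E$.
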